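# The Exact Rates of Pareto Efficiency in Differentially Private Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an $\epsilon$-differentially private voting rule with $n$ voters and $m$ alternatives can approximate Pareto efficiency. Li, Liu, Xia, Cao and Wang placed the best level $\beta$ between $e^{n\epsilon/(2m-2)}$ and $e^{n\epsilon/(m-1)}$. We show that it is $\Theta(e^{n\epsilon/m})$, and attain it with a rule built on the proportional veto core. We also prove matching bounds for the tradeoffs with Condorcet consistency. The $\alpha$-Condorcet criterion lowers the optimum to $\Theta(e^{n\epsilon/(2m-2)})$ for every $1\le\alpha<e^\epsilon$. The $\eta$-Condorcet loser criterion gives an exponent that is piecewise linear in $\ln\eta$. Under both criteria, $\beta$ is bounded by a constant. In each case the upper and lower bounds differ by a factor independent of $n$.

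## 1 Introduction

The winner of an election reveals information about the votes. Differential privacy (DP) [2] limits this leakage by requiring that one voter has little effect on any winning probability. An alternative that can win somewhere must then be able to win everywhere, so a private rule cannot be Pareto efficient.

Li et al. [8] therefore studied approximate axioms. A rule is $\beta$-Pareto efficient if every alternative is at least $\beta$ times as likely to win as any alternative it Pareto dominates. They bounded the best $\beta$ under DP, both alone and together with approximate Condorcet axioms. For $m\ge3$, their upper and lower bounds are exponentially far apart in the number of voters, and they asked for tighter ones. We answer the following question.

<p align="center"><i>How much Pareto efficiency does DP allow, and how much of it survives Condorcet consistency?</i></p>

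### 1.1 Our contributions

Table 1 summarizes our results. The constants in $\Theta(\cdot)$ may depend on $m,\epsilon,\alpha,\eta$, but not on $n$. Throughout the paper, $d=1$ if $n$ is odd and $d=2$ if $n$ is even, and

$$\rho=\min\left\{\frac{\epsilon}{2m-2},\ \frac{\epsilon-\frac1d\ln\eta}{2m-4}\right\}.$$

**Table 1.** The best level of Pareto efficiency under $\epsilon$-DP, for $m\ge3$.

| Further axioms | Lower bound [8] | Upper bound [8] | This paper | Reference |
|---|---|---|---|---|
| None | $e^{\frac{n\epsilon}{2m-2}}$ | $e^{\frac{n\epsilon}{m-1}}$ | $\Theta(e^{\frac{n\epsilon}{m}})$ | Theorem 1 |
| Condorcet, $1\le\alpha<e^\epsilon$ | $1$ | $\min\{e^{\frac{n\epsilon}{m-1}},(e^{n\epsilon}/\alpha)^{\frac1{m-2}}\}$ | $\Theta(e^{\frac{n\epsilon}{2m-2}})$ | Theorem 2 |
| Condorcet loser, $1\le\eta<e^\epsilon$ | $1$ | $\min\{e^{\frac{n\epsilon}{m-1}},(e^{n\epsilon}/\eta)^{\frac1{m-2}}\}$ | $\Theta(e^{n\rho})$ | Theorem 3 |
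| Both, $\alpha,\eta\ge1$, $\alpha\eta\le e^\epsilon$ | — | the two bounds above | $\Theta(1)$ | Theorem 4 |

Firstly, we settle the rate of the 2-way tradeoff between DP and Pareto efficiency. Neither earlier bound has the right exponent when $m\ge3$. Our bounds are within a factor $162m^4$ of each other for all $n$, $m$ and $\epsilon$. The same rule is $\gamma$-SD-efficient with $\gamma\to1$ exponentially fast in $n$ (Proposition 3), whereas Proposition 4 of [8] gives a level that does not improve with $n$.

Secondly, we replace the 3-way bounds in Theorems 2 and 3 of [8] by tight ones. Each Condorcet axiom alone permits an exponentially large $\beta$, but the two together do not, even when $\alpha=\eta=1$.

Our upper bounds hold without the neutrality assumed in [8]. All our rules are anonymous and neutral.

### 1.2 Related work and discussions

The closest work is [8], whose definitions we use and whose results we cite by their arXiv numbering. It builds on the private Condorcet methods of [7], and [9] carries the approach to committee voting. Hillebrand et al. [4] study the margin a private rule needs to report the correct winner. Sakaue et al. [16] study privacy together with metric distortion. To our knowledge, the earlier bounds in Table 1 have not been improved.

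Our first rule uses Moulin's proportional veto core and his token argument for its nonemptiness [13,14]. Ianovski and Kondratev [6] compute this core by maximum flow. Our veto deficit is essentially the "critical $\epsilon$" of Chooi et al. [1], with an adjustable veto power.

The exponential mechanism [11] loses a factor of two in the exponent, and Liu and Talwar [10] show that such a loss is unavoidable for certain selection tasks. We avoid it here by capping and rescaling. Similar operations appear in private equilibrium computation [5] and locally private sampling [15]. Our upper bounds use group privacy, as packing arguments do [3]. Our rule for the Condorcet loser criterion uses McShane's extension formula [12].

## 2 Preliminaries

Let $A=\{a_1,\dots,a_m\}$ with $m\ge2$. A *profile* $P$ lists a linear order on $A$ for each of $n$ voters. We write $\operatorname{dist}(P,Q)$ for the number of voters whose votes differ in $P$ and $Q$. Profiles at distance one are *neighbors*.

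Alternative $a$ *Pareto dominates* $b$ if all voters prefer $a$ to $b$. The *Condorcet winner* $\operatorname{CW}(P)$ beats every other alternative by a strict majority. The *Condorcet loser* $\operatorname{CL}(P)$ loses to every other alternative by a strict majority. Neither need exist.

**Differential privacy.** A *weighting* $w$ gives a number $w_P(a)\ge0$ to each profile and alternative. It is *$\epsilon$-stable* if $w_P(a)\le e^\epsilon w_{P'}(a)$ for all $a$ and all neighbors $P,P'$. A *voting rule* is a weighting $p$ with $\sum_ap_P(a)=1$, and it satisfies $\epsilon$-DP exactly when it is $\epsilon$-stable. We assume $\epsilon>0$. For an $\epsilon$-DP rule,

$$p_P(a)\ge e^{-\epsilon\operatorname{dist}(P,Q)}\,p_Q(a).\tag{1}$$

**Axioms of voting.** We state the approximate axioms of [7,8] for all weightings. For $\beta>0$ and $\alpha,\eta\ge1$, a weighting $w$ satisfies

- *$\beta$-Pareto efficiency* if $w_P(a)\ge\beta\,w_P(b)$ whenever $a$ Pareto dominates $b$;
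- the *$\alpha$-Condorcet criterion* if $w_P(a)\ge\alpha\,w_P(b)$ whenever $a=\operatorname{CW}(P)$ and $b\ne a$;
- the *$\eta$-Condorcet loser criterion* if $w_P(a)\ge\eta\,w_P(b)$ whenever $b=\operatorname{CL}(P)$ and $a\ne b$.

Stability and each of these axioms are preserved by pointwise minima. If a rule $p$ is $\beta$-Pareto efficient and all voters in $P$ rank $c_0\succ c_1\succ\dots\succ c_\ell$, then

$$\beta^\ell\,p_P(c_\ell)\le1.\tag{2}$$

Let $\beta^*$ be the supremum of $\beta$ over all $\epsilon$-DP rules. Define $\beta^*_{\rm CW}(\alpha)$, $\beta^*_{\rm CL}(\eta)$ and $\beta^*_{\rm CW,CL}(\alpha,\eta)$ in the same way, over the rules that also satisfy the indicated criteria.

## 3 DP-Efficiency Tradeoff

This section treats the 2-way tradeoff. The one deferred proof is in Appendix A. The answer is governed by

$$\theta=\min_{1\le\ell\le m-1}\frac{\lceil \ell n/m\rceil}{\ell}.$$

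Clearly $\theta\ge n/m$. Taking $\ell=m-1$ gives $\theta\le(n+1)/m$ and $(m-1)\theta\le n$.

**Proposition 1 ($\beta$-Pareto Efficiency, Upper Bound).** *Every $\epsilon$-DP and $\beta$-Pareto efficient rule has $\beta\le m\,e^{\epsilon\theta}$.*

*Proof.* Read indices modulo $m$. For each $i$, let $Q$ contain $\lfloor in/m\rfloor-\lfloor(i-1)n/m\rfloor$ copies of the vote $a_i\succ a_{i+1}\succ\dots\succ a_{i-1}$. Some $a_i$ has $p_Q(a_i)\ge1/m$.

Let $\ell$ attain the minimum defining $\theta$. A voter in $Q$ disagrees with $a_{i-\ell}\succ\dots\succ a_i$ only if her top choice is one of $a_{i-\ell+1},\dots,a_i$. There are at most $\lceil\ell n/m\rceil=\ell\theta$ such voters. Change their votes so that they agree. Then (1) and (2) give $\beta^\ell e^{-\epsilon\ell\theta}/m\le1$. ∎

For the lower bound, let $\nu_P(a,B)$ be the number of voters who prefer $a$ to at least one member of $B$. For $t>0$, the *veto deficit* of $a$ is

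$$D^t_P(a)=\max_{B\subseteq A\setminus\{a\}}\bigl(t|B|-\nu_P(a,B)\bigr).$$

It can be computed by one minimum cut. Join a source to each $b\ne a$ with capacity $t$. Join $b$ with infinite capacity to each voter who prefers $a$ to $b$, and join each voter to a sink with capacity $1$. The minimum cut is $t(m-1)-D^t_P(a)$.

**Lemma 1.** *Let $0<t\le\theta$.*

1. *$D^t_P(a)$ changes by at most $1$ between neighbors.*
2. *$\min_aD^t_P(a)=0$ for every $P$.*
3. *If $a$ Pareto dominates $b$, then $D^t_P(b)\ge D^t_P(a)+t$.*

*Proof.* Part 1 holds because each $\nu_P(a,B)$ changes by at most $1$.

For part 2, taking $B=\emptyset$ shows that deficits are nonnegative. Following Moulin, give each alternative $n$ tokens and each voter $m$ turns. In each turn, the voter removes a token from her least preferred alternative that still has one. Let $a$ own the last token removed. Every token of $b\ne a$ was removed by a voter who prefers $a$ to $b$. Hence $m\,\nu_P(a,B)\ge n|B|$ for all $B\subseteq A\setminus\{a\}$. By integrality, $\nu_P(a,B)\ge\lceil|B|n/m\rceil\ge t|B|$.

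For part 3, let $B$ attain $D^t_P(a)$. We may assume $b\notin B$, since a set containing $b$ has value at most $t(m-1)-n\le0$. A voter who prefers $b$ to a member of $B\cup\{a\}$ prefers $a$ to a member of $B$. So $\nu_P(b,B\cup\{a\})\le\nu_P(a,B)$, and the claim follows. ∎

The weighting $e^{-\epsilon D^\theta}$ is thus $\epsilon$-stable and $e^{\epsilon\theta}$-Pareto efficient. Dividing it by its sum could double the privacy loss. Mechanism 1 instead starts from a flatter distribution and uses the weighting as a cap.

> **Mechanism 1: Capped Exponential Mechanism (CapEXP)**
>
> **Input:** Profile $P$, weightings $w$ and $c$, parameters $s\in(0,1)$ and $K\ge1$
> **Output:** Winning alternative
>
> 1. Compute the distribution $r_P(a)\propto c_P(a)\,w_P(a)^s$.
> 2. Find $T_P\in[1,2]$ such that the numbers $p_P(a)=\min\{T_P\,r_P(a),\,K\,w_P(a)\}$ sum to $1$.
> 3. Return a sample from $p_P$.

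**Lemma 2.** *Let $1\le\Lambda<e^\epsilon$, and let $w$ be a positive $\epsilon$-stable weighting with $1/\Lambda\le\max_aw_P(a)\le1$ for all $P$. Suppose that either*

*(a) $\Lambda=1$, or*

*(b) $w$ satisfies the $\Lambda$-Condorcet criterion (respectively, the $\Lambda$-Condorcet loser criterion).*

*Then there are $c$, $s$ and $K=K(m,\epsilon,\Lambda)$ for which Mechanism 1 is well defined, satisfies $\epsilon$-DP, and has*

$$\frac{w_P(a)}{m\Lambda}\le p_P(a)\le K\,w_P(a).$$

*In case (a), one can take $K=162m^2$. In case (b), $p$ satisfies the same criterion as $w$.*

*Proof Sketch.* For small $s$, the rule $r$ uses only part of the privacy budget. For large $K$, the capped alternatives carry little mass under $r$. The scalar $T_P$ then varies slowly enough to fit in the rest of the budget, so $p$ is a minimum of two $\epsilon$-stable weightings. Appendix A gives the full proof. ∎

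In particular, if $w$ is $\beta$-Pareto efficient, then $p$ is $\beta/(Km\Lambda)$-Pareto efficient. Let *VetoCAP* denote the rule obtained in case (a) from $w=e^{-\epsilon D^\theta}$. Lemmas 1 and 2 give the following.

**Proposition 2 ($\beta$-Pareto Efficiency, Lower Bound).** *VetoCAP satisfies $\epsilon$-DP and $e^{\epsilon\theta}/(162m^3)$-Pareto efficiency.*

Together, Propositions 1 and 2 prove our first theorem.

**Theorem 1.** *For all $n\ge1$, $m\ge2$ and $\epsilon>0$,*

$$\frac{e^{\epsilon\theta}}{162m^3}\le\beta^*\le m\,e^{\epsilon\theta}.$$

*In particular, $\beta^*=\Theta(e^{n\epsilon/m})$.*

VetoCAP is also nearly SD-efficient. We take the characterization in [8, Lemma 1] as the definition. A rule is *$\gamma$-SD-efficient* if, for every $P$ and every lottery $\xi$, some voter has a nonempty set of the form $U=\{x:x\succ y\}$ with $\xi(U)\le p_P(U)/\gamma$.

**Proposition 3 ($\gamma$-SD-Efficiency, Lower Bound).** *VetoCAP is $\gamma$-SD-efficient for $\gamma=1-162m^2e^{-n\epsilon/(m(m-1))}$, whenever this number is positive.*

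*Proof.* If every alternative is ranked last by some voter, choose $y$ with $\xi(y)\ge p_P(y)$ and take $U=A\setminus\{y\}$.

Otherwise some $y$ is last in at least $n/(m-1)$ votes. With $B=U=A\setminus\{y\}$,

$$D^\theta_P(y)\ge\frac{(m-1)n}m-n+\frac n{m-1}=\frac n{m(m-1)}.$$

Lemma 2 then gives $p_P(U)\ge\gamma\ge\gamma\,\xi(U)$. ∎

## 4 Tradeoff between Pareto Efficiency and Condorcet Consistency under DP

This section adds each Condorcet axiom in turn, and then both. Deferred proofs are in Appendix B. We assume $m\ge3$ and write $n=2k+d$.

**Condorcet criterion against Pareto efficiency.** Even the weakest form of this criterion reduces the exponent. Strengthening it to any $\alpha<e^\epsilon$ costs only a constant factor.

**Theorem 2.** *For $1\le\alpha<e^\epsilon$, we have $\beta^*_{\rm CW}(\alpha)=\Theta(e^{n\epsilon/(2m-2)})$.*

*Proof.* Let all voters in $P$ rank $a_1\succ\dots\succ a_m$. Changing $\lfloor n/2\rfloor+1$ votes makes $a_m$ the Condorcet winner, which has probability at least $1/m$. By (1) and (2),

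$$\beta^{m-1}\le m\,e^{\epsilon(\lfloor n/2\rfloor+1)}.$$

For the lower bound, let $t=n/(2m-2)\le\theta$. Set $c_P(a)=\alpha$ if $a=\operatorname{CW}(P)$, and $c_P(a)=1$ otherwise. Define

$$w_P(a)=\min\{e^{-\epsilon D^t_P(a)},\ c_P(a)/\alpha\}.$$

This weighting is $\epsilon$-stable and lies between $e^{-\epsilon D^t}/\alpha$ and $e^{-\epsilon D^t}$. By Lemma 1, it is $e^{\epsilon t}/\alpha$-Pareto efficient and its maximum lies in $[1/\alpha,1]$.

If $a=\operatorname{CW}(P)$, then $\nu_P(a,B)>n/2\ge t|B|$ for every nonempty $B$. So $w_P(a)=1$, while all other weights are at most $1/\alpha$. Now apply Lemma 2(b) with $\Lambda=\alpha$. ∎

For odd $n$, the largest feasible $\alpha$ is $e^\epsilon$ [7,8]. Exponential Pareto efficiency disappears at exactly this value, as Appendix B.1 shows.

**Proposition 4.** *If $n$ is odd, then $\beta^*_{\rm CW}(e^\epsilon)=1$.*

**Condorcet loser criterion against Pareto efficiency.** Here the exponent is constant up to $\eta=e^{d\epsilon/(m-1)}$, and then decreases linearly in $\ln\eta$.

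**Theorem 3.** *For $1\le\eta<e^\epsilon$, we have $\beta^*_{\rm CL}(\eta)=\Theta(e^{n\rho})$.*

*Proof Sketch.* For the upper bound, we walk from a nearly tied profile to a nearly unanimous one, while two alternatives take turns as the Condorcet loser. Each turn raises the lower bound on the loser's probability by a factor $\eta$.

For the lower bound, we penalize an alternative for ending a long, widely supported chain, and also for being close to Condorcet loser status. The main step is to show that some alternative essentially escapes both penalties, so that Lemma 2 applies. Appendices B.1–B.3 give the full proof. ∎

**Both criteria against Pareto efficiency.** The next argument combines the profile in [8, Theorem 2] with the exchange of winner and loser in [8, Theorem 1].

**Theorem 4.** *Every rule satisfying $\epsilon$-DP, $\beta$-Pareto efficiency, the $\alpha$-Condorcet criterion and the $\eta$-Condorcet loser criterion has*

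$$\alpha\,\eta\,\beta^{m-2}\le e^{2d\epsilon}.$$

*If $\alpha\eta\le e^\epsilon$, then $\beta=1$ is achievable, so $\beta^*_{\rm CW,CL}(\alpha,\eta)=\Theta(1)$.*

*Proof.* Let every voter rank $a_2\succ\dots\succ a_m$ and put $a_1$ either first or last. In $P$, exactly $k+d$ voters put it first. In $Q$, exactly $k$ of these voters do. Then $a_1=\operatorname{CW}(P)=\operatorname{CL}(Q)$ and $\operatorname{dist}(P,Q)=d$. Hence

$$p_P(a_1)\ge\alpha\beta^{m-2}p_P(a_m)\ge\alpha\beta^{m-2}e^{-d\epsilon}p_Q(a_m)\ge\alpha\eta\beta^{m-2}e^{-d\epsilon}p_Q(a_1)\ge\alpha\eta\beta^{m-2}e^{-2d\epsilon}p_P(a_1).$$

Since $p_P(a_1)\ge1/m$, the bound follows.

For achievability, give weight $\alpha$ to a Condorcet winner, $1/\eta$ to a Condorcet loser and $1$ to every other alternative, and normalize. Both criteria hold. So does $1$-Pareto efficiency, because a dominated alternative is not the winner and a dominating one is not the loser.

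Let $Z=\alpha+m-2+1/\eta$ be the normalizer when both a winner and a loser exist. The normalizer lies in $[Z,\eta Z]$ when only a winner exists, and in $[Z/\alpha,Z]$ when only a loser exists. When neither exists, the lottery is uniform. In all four cases every probability lies in $[1/(\eta Z),\alpha/Z]$, which gives $\epsilon$-DP. ∎

## 5 Conclusion and Future Work

We determined the best level of Pareto efficiency under DP up to factors independent of $n$, both alone and with either or both Condorcet criteria. The constants are not optimized, and the Borda mechanism of [8] still has the better guarantee when $n\epsilon$ is small compared with $m\log m$. The exact exponential rate of SD-efficiency remains open. We also do not know whether the rate in Theorem 3 can be attained in time polynomial in $m$ and $n$.

# Appendix

## A Missing Proofs in Section 3

*Proof of Lemma 2.* We proceed in three steps.

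**Step 1: $r$ is $\epsilon'$-DP for some $\epsilon'<\epsilon$.** In case (a), take $c\equiv1$ and $s=1/3$. The numerators and the normalizer of $r$ each change by a factor at most $e^{s\epsilon}$, so $\epsilon'=2\epsilon/3$ works.

In case (b), take

$$s=\frac{\epsilon-\ln\Lambda}{6\epsilon},\qquad\epsilon'=\ln\Lambda+4s\epsilon<\epsilon.$$

For the Condorcet criterion, let $c_P(a)=\Lambda$ if $a=\operatorname{CW}(P)$, and $c_P(a)=1$ otherwise. For the loser criterion, let $c_P(a)=1$ if $a=\operatorname{CL}(P)$, and $c_P(a)=\Lambda$ otherwise. Then $r$ satisfies the same criterion as $w$.

Given neighbors $P,P'$, let $\tilde r\propto c_{P'}w_P^s$. As in case (a), $\tilde r$ is within a factor $e^{2s\epsilon}$ of $r_{P'}$. It remains to compare $\tilde r$ with $r_P$.

- Suppose $c_P$ and $c_{P'}$ differ on at most one alternative. Then the numerators and the normalizer move in the same direction, each by a factor at most $\Lambda$. So $\tilde r$ is within a factor $\Lambda$ of $r_P$.
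- Otherwise the profiles have distinct winners (or losers) $a,b$, and $c_{P'}$ is $c_P$ with these two entries swapped. The criterion orders $w(a)$ and $w(b)$ oppositely at the two profiles, so stability gives $e^{-2\epsilon}\le w_P(a)/w_P(b)\le e^{2\epsilon}$. The swap therefore changes the normalizer by a factor at most $e^{2s\epsilon}$, and each numerator by a factor at most $\Lambda$.

Hence $r$ is $\epsilon'$-DP.

**Step 2: the capped mass is small.** Put

$$\tau=\frac{\epsilon-\epsilon'}{3\epsilon}\le\frac13,\qquad K=2\Lambda^2\left(\frac{m\Lambda^2}{\tau}\right)^{(1-s)/s}.$$

In case (a), $\tau=1/9$ and $K=162m^2$. The normalizer of $r_P$ lies in $[1/\Lambda,m\Lambda]$, so

$$\frac{w_P(a)}{m\Lambda}\le r_P(a)\le\Lambda^2w_P(a)^s.$$

Let $H_P=\{a:2r_P(a)>Kw_P(a)\}$. Each $a\in H_P$ has $w_P(a)^{1-s}<2\Lambda^2/K$, and hence $r_P(a)<\tau/m$. Thus $r_P(H_P)\le\tau$.

Consider the continuous, piecewise linear function

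$$\Phi_P(T)=\sum_a\min\{Tr_P(a),Kw_P(a)\}=T-\sum_a\bigl(Tr_P(a)-Kw_P(a)\bigr)^+.$$

On $[1,2]$, only members of $H_P$ are capped, so its slope is at least $1-\tau$. Also $\Phi_P(1)\le1\le2(1-\tau)\le\Phi_P(2)$. Hence $T_P$ exists and is unique, and the stated bounds on $p_P(a)$ follow. In case (b), $p$ satisfies the criterion because both terms of its minimum do.

**Step 3: $T_P$ varies slowly.** Let $P,P'$ be neighbors and $T=T_P$. Fix $a$, and put $x=Tr_{P'}(a)$ and $y=Kw_{P'}(a)$. Then

$$\bigl(Tr_P(a)-Kw_P(a)\bigr)^+\ge(e^{-\epsilon}x-e^\epsilon y)^+\ge(e^{-2\epsilon}x-y)^+\ge(x-y)^+-2\epsilon x.$$

Moreover, $(x-y)^+=0$ unless $a\in H_{P'}$. Summing over $H_{P'}$ gives $\Phi_{P'}(T)\ge1-2\epsilon\tau T$. By the slope bound,

$$T_{P'}\le T\left(1+\frac{2\epsilon\tau}{1-\tau}\right)\le Te^{3\epsilon\tau}=T_P\,e^{\epsilon-\epsilon'}.$$

So $T_Pr_P$ is $\epsilon$-stable. Since $Kw$ is also $\epsilon$-stable, so is their minimum $p$. ∎

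## B Missing Proofs in Section 4

### B.1 Upper bounds

Call a profile *balanced* if it consists of $d$ identical votes and $k$ pairs of mutually reversed votes. The pairs cancel in every majority comparison. So changing the other $d$ votes can make any alternative the Condorcet winner, or the Condorcet loser.

Let $R_0$ be the order $z_1\succ\dots\succ z_{m-2}\succ x\succ y$, and let $R_1$ be $R_0$ with $x$ and $y$ swapped. Let $P_0$ be the balanced profile with $d$ copies of $R_0$, whose $i$-th pair consists of $R_{\lceil i/d\rceil\bmod2}$ and its reverse. For $1\le i\le k$, obtain $P_i$ from $P_{i-1}$ by replacing the reversed vote in pair $i$ with a copy of its partner.

In every $P_i$, a strict majority ranks $x$ and $y$ in the last two places. The majority margin of $x$ over $y$ in $P_{jd}$ is $(-1)^jd$. So the losers $b_j=\operatorname{CL}(P_{jd})$ alternate between $y$ and $x$. The final profile $P_k$ contains only the votes $R_0$ and $R_1$.

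*Proof of Theorem 3 (upper bound).* Let $P$ be balanced, and choose $z$ with $p_P(z)\ge1/m$. Let $Q$ be a profile within distance $d$ of $P$ with $\operatorname{CL}(Q)=z$. Then every $a$ satisfies

$$p_P(a)\ge e^{-d\epsilon}p_Q(a)\ge e^{-d\epsilon}p_Q(z)\ge e^{-2d\epsilon}/m.\tag{3}$$

A unanimous profile is at distance $k$ from a balanced one. So (1)–(3) give

$$\beta^{m-1}\le m\,e^{(k+2d)\epsilon}.$$

Next, let $J=\lfloor k/d\rfloor$. For $0\le j<J$,

$$p_{P_{(j+1)d}}(b_{j+1})\ge e^{-d\epsilon}p_{P_{jd}}(b_{j+1})\ge\eta\,e^{-d\epsilon}p_{P_{jd}}(b_j).$$

Start from (3), and use (1) for the last $k-Jd$ steps. This gives $p_{P_k}(b_J)\ge\eta^Je^{-(k+2d)\epsilon}/m$. All voters in $P_k$ rank $z_1\succ\dots\succ z_{m-2}\succ b_J$, so

$$\beta^{m-2}\le m\,e^{(k+2d)\epsilon}\eta^{-J}.$$

Since $k=n/2-O(1)$, the two bounds give $\beta=O(e^{n\rho})$. ∎

*Proof of Proposition 4.* Theorem 4 with $\eta=1$ shows that $\beta=1$ is achievable.

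For the converse, reverse all votes in $P_i$ to obtain $\bar P_i$. As $d=1$, the Condorcet winner alternates between $y$ and $x$ at every step. Let $q_i$ be its probability at $\bar P_i$. Then

$$q_i\ge e^\epsilon p_{\bar P_i}(\operatorname{CW}(\bar P_{i+1}))\ge q_{i+1}.$$

Each $z\ne y$ is the Condorcet winner of a neighbor $Q$ of $\bar P_0$. So $p_{\bar P_0}(z)\ge e^{-\epsilon}p_Q(z)\ge p_Q(y)\ge e^{-\epsilon}q_0$. Therefore

$$1\ge q_0\bigl(1+(m-1)e^{-\epsilon}\bigr)\ge q_k\bigl(1+(m-1)e^{-\epsilon}\bigr).$$

At $\bar P_k$, each alternative other than the Condorcet winner has probability at most $e^{-\epsilon}q_k$. The probabilities sum to $1$, so each has probability exactly $e^{-\epsilon}q_k>0$. One of $x,y$ is such an alternative, and it Pareto dominates $z_1$. Hence $\beta\le1$. ∎

### B.2 Lower bound in Theorem 3

Put $\sigma=1/(2m-2)$ and $\hat\sigma=1/(2m-4)$. We use the identities

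$$(m-1)\sigma=\tfrac12,\qquad(1-2\sigma)\hat\sigma=\sigma,\qquad(1+2\hat\sigma)\sigma=\hat\sigma.$$

A *chain* $C$ is a nonempty sequence of distinct alternatives, listed from its *top* to its *bottom*. A voter *supports* $C$ if she ranks its members in this order. Let $\varphi_P(C)$ be the fraction of voters who do not support $C$. The *gain* of $C$ is $\sigma(|C|-1)-\varphi_P(C)$.

Let $G_P(a)$ be the largest gain of a chain with bottom $a$, and let

$$M_P=\max_{|C|\le m-1}\bigl(\sigma(|C|-1)-(1-2\sigma)\varphi_P(C)\bigr).$$

One-element chains show that $G_P(a)\ge0$ and $M_P\ge0$. Also $M_P\le1/2$. The following lemma is proved in Appendix B.3.

**Lemma 3.** *Every profile $P$ has an alternative $a$ such that $G_P(a)=0$ and $nM_Q\le\operatorname{dist}(P,Q)$ for all $Q$ with $\operatorname{CL}(Q)=a$.*

*Proof of Theorem 3 (lower bound).* Let $h=(\ln\eta)/\epsilon$ and $\lambda=\min\{1,(1-h/d)/(1-2\sigma)\}$, so that $\epsilon\lambda\sigma=\rho$. Define

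$$v_P(a)=h+\max_{Q:\operatorname{CL}(Q)=a}\bigl(\lambda nM_Q-\operatorname{dist}(P,Q)\bigr),\qquad u_P(a)=\max\{\lambda nG_P(a),\,v_P(a)\}.$$

We check three properties of $w=e^{-\epsilon u}$.

*Stability and size.* Both terms of $u$ change by at most $1$ between neighbors, so $w$ is $\epsilon$-stable. We have $u\ge0$, and the alternative from Lemma 3 has $u_P(a)\le h$. Hence $1/\eta\le\max_aw_P(a)\le1$.

*Pareto efficiency.* Let $a$ Pareto dominate $b$. A chain attaining $G_P(a)$ does not contain $b$, since it would then have no supporter and negative gain. Appending $b$ to it gives $G_P(b)\ge G_P(a)+\sigma$.

Making $a$ the Condorcet loser takes more than $n/2$ changes, so $v_P(a)\le h$. Therefore

$$u_P(a)\le\lambda nG_P(a)+h\le u_P(b)-\lambda n\sigma+h,$$

and $w$ is $e^{n\rho}/\eta$-Pareto efficient.

*Condorcet loser criterion.* Let $b=\operatorname{CL}(P)$ and $a\ne b$. Taking $Q=P$ gives $u_P(b)\ge h+\lambda nM_P$. It suffices to show that $u_P(a)\le\lambda nM_P$.

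A chain with $m$ members and bottom $a$ puts $b$ above $a$, so its gain is negative. Every shorter chain has gain at most $M_P$. Thus $G_P(a)\le M_P$.

If $\operatorname{CL}(Q)=a$, then the margin of $a$ over $b$ is at least $d$ in $P$ and at most $-d$ in $Q$. So $\operatorname{dist}(P,Q)\ge d$. One vote changes $\lambda nM$ by at most $\lambda(1-2\sigma)\le1-h/d$. Hence

$$h+\lambda nM_Q-\operatorname{dist}(P,Q)\le\lambda nM_P+h-\tfrac hd\operatorname{dist}(P,Q)\le\lambda nM_P.$$

Lemma 2(b) with $\Lambda=\eta$ now gives an $\epsilon$-DP rule that satisfies the $\eta$-Condorcet loser criterion and $e^{n\rho}/(Km\eta^2)$-Pareto efficiency. ∎

### B.3 Proof of Lemma 3

Fix $P$ and write $\varphi=\varphi_P$, with $\varphi(\emptyset)=0$. A *majority chain* is a chain with $\varphi<1/2$. Every chain of positive gain is a majority chain. Two majority chains have a common supporter, so they order their common members alike.

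Let $\pi(z)$ be the minimum of $1/2$ and the fractions of voters preferring $b$ to $z$, over all $b\ne z$. Call $z$ *exposed* if there is a chain $C$, missing $\ell\ge1$ alternatives, such that with $\mu=(\ell-2\pi(z))\hat\sigma$:

- **(E1)** $\varphi(C)<1/2-\mu$;
- **(E2)** for every $b\ne z$, more than $\mu n$ supporters of $C$ prefer $b$ to $z$.

Otherwise call $z$ *safe*. For each exposed $z$, fix such a chain $C_z$, with parameters $\ell_z$ and $\mu_z$. We have $\mu_z\ge(\ell_z-1)\hat\sigma\ge0$, so $C_z$ is a majority chain.

Put $\delta_z=\pi(z)-\mu_z$. It is positive by (E1) and (E2), and the identities above give

$$\mu_z=\sigma\ell_z-2\sigma\delta_z.\tag{4}$$

**Step 1: safe alternatives satisfy the distance condition.** Let $z$ be safe and $\operatorname{CL}(Q)=z$. Let $S$ be the set of voters whose votes differ in $P$ and $Q$. Every $b\ne z$ beats $z$ in $Q$, so $|S|/n\ge1/2-\pi(z)$.

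Take a chain $C$ missing $\ell\ge1$ alternatives, and define $\mu$ as above. Let $W$ be the set of voters who do not support $C$ in $P$. We claim that $|S\cup W|/n\ge1/2-\mu$. This is immediate if (E1) fails. If (E2) fails for $b$, then at most $\mu n$ voters outside $S\cup W$ prefer $b$ to $z$ in $Q$, and the claim follows again.

Voters in $W\setminus S$ do not support $C$ in $Q$. Therefore

$$\begin{aligned}\frac{|S|}n+(1-2\sigma)\varphi_Q(C)&\ge2\sigma\frac{|S|}n+(1-2\sigma)\frac{|S\cup W|}n\\&\ge\tfrac12-2\sigma\pi(z)-\sigma\bigl(\ell-2\pi(z)\bigr)=\sigma(|C|-1).\end{aligned}$$

Thus $nM_Q\le|S|$. It remains to find a safe $a$ with $G_P(a)=0$.

**Step 2: peeling a majority chain.** Let $F_1=F$ be a majority chain. While $F_i$ has an exposed member other than its bottom, choose such a member $z_i$ with the smallest $\delta_{z_i}$. Let $F_{i+1}=F_i\cap C_{z_i}$, ordered as in $F_i$.

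All supporters of $F_i$ or of $C_{z_i}$ support $F_{i+1}$. By (E2), applied to the bottom of $F_i$, more than $\mu_{z_i}n$ supporters of $C_{z_i}$ do not support $F_i$. Hence

$$\varphi(F_i)>\varphi(F_{i+1})+\mu_{z_i}.$$

In particular each step deletes a member, so the process stops after $\kappa\le|F|-1$ steps. Let $L=\sum_{i\le\kappa}\ell_{z_i}$. The *residue* $F_{\kappa+1}$ has at least $|F|-L$ members, and only its bottom can be exposed.

Suppose $\kappa\ge1$. The set of members eligible to be chosen shrinks, so $\delta_{z_1}\le\dots\le\delta_{z_\kappa}$. Since $z_\kappa$ is not the bottom of $F_\kappa$, we have $\varphi(F_\kappa)\ge\pi(z_\kappa)=\mu_{z_\kappa}+\delta_{z_\kappa}$. With (4), this gives

$$\varphi(F)\ge\sum_{i\le\kappa}\mu_{z_i}+\delta_{z_\kappa}\ge\sigma L+(1-2\sigma\kappa)\delta_{z_\kappa}\ge\sigma L.\tag{5}$$

**Step 3: a safe alternative exists.** Suppose not, and let $z$ minimize $\delta_z$. By (E1), $\mu_z<1/2$, so $\ell_z\le m-2$ and $|C_z|\ge2$.

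Peel $C_z$. The residue has at most one member, so $L\ge m-1-\ell_z$. Also $1\le\kappa\le m-2$, so $1-2\sigma\kappa\ge2\sigma$. Now (5) and (4) give

$$\varphi(C_z)\ge\tfrac12-\sigma\ell_z+2\sigma\delta_z=\tfrac12-\mu_z,$$

contradicting (E1).

**Step 4: some safe alternative has $G_P(a)=0$.** Suppose not. Let $q$ be the least number of safe alternatives missed by a majority chain. Let $\mathcal E$ be the set of majority chains that have a safe top and miss exactly $q$ safe alternatives.

By Step 3, a majority chain that misses exactly $q$ safe alternatives has a safe member. Deleting everything above its highest safe member gives a chain in $\mathcal E$ and does not increase $\varphi$. So $\mathcal E$ is nonempty. Choose $E\in\mathcal E$ with $\varphi(E)<1/2-\hat\sigma$ if possible, and subject to this, as long as possible. We will construct a longer one.

Let $a$ be the top of $E$, and let $F$ be a chain with bottom $a$ and gain $G_P(a)>0$. The top $y$ of $F$ has $G_P(y)=0$. Indeed, a chain of positive gain with bottom $y$ would share a supporter with $F$. It would therefore meet $F$ only in $y$, and joining the two would give a chain of larger gain. By our supposition, $y$ is exposed.

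Likewise, $E$ and $F$ share a supporter, so they meet only in $a$. Hence $F\setminus\{a\}$ consists of at most $q$ safe alternatives and some number $g\ge1$ of exposed ones.

Peel $F$. Since $y$ is exposed, $\kappa\ge1$. By (5) and the positive gain of $F$, we have $L\le|F|-2$. So the residue has at least two members, and its top is safe and different from $a$. It follows that $q\ge1$ and that $y$ was deleted.

The peeling deletes at least $g-1$ exposed alternatives, and each $C_{z_i}$ misses at least $q$ safe ones. Therefore

$$g-1+\kappa q\le L\le|F|-2\le g+q-1.$$

This forces $\kappa=1$ and equality throughout. Write $C,\ell,\mu$ for $C_{z_1},\ell_{z_1},\mu_{z_1}$. We obtain three facts:

- $\ell=|F|-2$;
- $F\cup E$ contains every safe alternative;
- $C$ misses exactly $q$ safe alternatives, and it also misses $y$.

By the last fact, $\ell\ge2$, so (E1) gives $\varphi(C)<1/2-\hat\sigma$. Truncating $C$ as above gives a member of $\mathcal E$ with the same bound. By the choice of $E$, it follows that $\varphi(E)<1/2-\hat\sigma$.

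Next, $\pi(z_1)\le\varphi(F)<(\ell+1)\sigma$, so

$$\varphi(F)-\mu<(\ell+1)\sigma(1+2\hat\sigma)-\ell\hat\sigma=\hat\sigma.$$

Together with (E1), these bounds give $\varphi(E)+\varphi(F)+\varphi(C)<1$. So some voter supports all three chains.

Let $E'$ be the subchain of $C$ formed by its members in $F\cup E$. The common supporter shows that $E'$ is ordered as $F$ followed by $E$. Its top is therefore the top of the residue $F\cap C$, which is safe. It misses exactly $q$ safe alternatives, so $E'\in\mathcal E$. Finally, $\varphi(E')\le\varphi(C)<1/2-\hat\sigma$, and

$$|E'|\ge|E|+|F|-1-\ell=|E|+1.$$

This contradicts the choice of $E$. Hence some safe $a$ has $G_P(a)=0$, and Step 1 completes the proof. ∎
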